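# A Trusted Third Party Gains Only a Constant Factor in Large-Budget Worker Selection with a Public Submodular Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spatial crowdsourcing platform selects workers under a budget, and the workers' charges depend on private data such as their locations. These data can be given to a trusted third party or randomized locally. We show that the third party gains only a constant factor under three assumptions. The utility is public, monotone and submodular. Each of the $n$ workers has finitely many possible types, one of which charges the maximum price $c_{\max}$ for every job. The budget is at least of order $c_{\max}\log\log n$. For every such market, and for pure, approximate or metric differential privacy, one explicit local protocol attains a constant fraction of the best worst-case approximation ratio of any trusted party with the same privacy parameters. Each worker sends at most one message. With one job per worker and pure privacy, one bit suffices and the protocol can be made truthful in expectation. We also show that the loss can be exponential in the privacy budget if the utility is private or only subadditive.

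**Index Terms**—Spatial crowdsourcing, worker selection, local differential privacy, budget feasibility, submodular maximization.

## 1 Introduction

A worker's charge for a spatial task reveals where the worker lives or plans to travel. Early privacy-preserving systems therefore placed a trusted party between the workers and the platform [2]. Wang *et al.* [1] argue for removing this party. Their workers randomize locations and charges locally, and their platform maximizes an estimated utility subject to an estimated total charge.

Their analysis does not measure what the removal costs. Its approximation ratio concerns the estimated utility. Its charge estimate is analyzed for a fixed team, whereas the selected team favors workers whose charges happened to be underreported. One might expect a large cost: at constant privacy, a sum of $n$ bits has error $O(1)$ with a trusted party and $\Omega(\sqrt n)$ without one [10].

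We show that the cost is a constant factor when the platform assigns jobs explicitly and the private data determine only what the jobs cost. The comparison is made separately in each market, against the best trusted party for that market. The constant does not depend on the number of workers, the range of charges or the privacy parameters.

The first challenge is that *the best trusted party is unknown*. We handle this by building, next to the real team, a random phantom team with invented types. If the phantom team grows much faster than the real one, it proves that every trusted party performs badly on some input. The second challenge is to *use each worker's privacy budget only once*. A zero-sum game for each worker supplies both the question to ask and the phantom to add. The third challenge is to *respect a budget without seeing any charge*. The same game bounds the hidden expenditure by two quantities that the platform can observe.

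Our contributions are the following. The first two assume a public monotone submodular utility, a maximally expensive type for each worker, and the budget condition (2).

- For finite type sets, we give a one-pass local protocol that, with high probability, stays within the true budget and attains $1/320$ of the optimal trusted-party ratio. The privacy parameters are unchanged (Theorem 1).
- For one job per worker and pure $\epsilon$-privacy, we give a posted-price version with one bit per worker. It is truthful and individually rational in expectation, and attains $1/2880$ of the ratio of a trusted party that may ignore incentives (Theorem 2).
- For one job per worker and positive charges, the requester's privacy can be added. Any trusted party with pure $\epsilon$-privacy for workers can be simulated at a factor $12$. The budget then holds in expectation, and $\epsilon$ grows by $\ln\lceil\log_2(c_{\max}/c_{\min})\rceil$ (Theorem 3).
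- We give markets where a trusted party gains a factor $e^{\Omega(\epsilon)}$. One has a private requester and several jobs per worker (Theorem 4). Another has a public subadditive utility and approximate privacy (Theorem 5).

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 present and analyze the protocol. Section 6 proves the two separations, and Section 7 concludes.

## 2 Related Work

**Privacy-preserving Worker Selection:** Task assignment has been studied with a trusted party [2] and with locally perturbed locations [1], [3], [4]. Hu *et al.* [5] give additive guarantees for minimum-distance matching under metric privacy. Work on private submodular maximization [6], including the knapsack case [7], protects the data that define the objective. Here the private data define the constraint. We know of no earlier constant-factor comparison of local and trusted selection that holds in each market.

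**Local and Central Privacy:** The closest result in spirit is due to Hladík and Tětek [9]. In Sealfon's private-weights model [8], they show that perturbing the input is within a logarithmic factor of optimal for minimum spanning trees on every graph. Kairouz *et al.* [11] show that randomized response [12] is optimal among local protocols on one-bit inputs, which is a comparison within the local model. Our Theorem 4 combines the connection between privacy and information cost [13] with the disjointness argument of Bar-Yossef *et al.* [14].

**Budget-feasible Mechanisms:** Without privacy, Singer [15] obtained a constant approximation for submodular utilities. Anari *et al.* [16] obtained the optimal ratio $1-1/e$ for additive utilities in large markets. We borrow two ideas from this area: reducing to single-agent problems under independent types [17], [18], and doubling a target while discarding earlier teams [19]. Our phantoms resemble random playouts in online learning [20].

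## 3 System Model and Problem Formulation

### 3.1 System Model

Worker $i\in[n]$ has a finite set $A_i$ of possible *jobs*, such as tasks or bundles of tasks. The sets $A_i$ are disjoint, and $\bot$ means no job. A *team* $S$ contains at most one job $S_i$ of each worker. Plain worker selection is the case $|A_i|=1$.

The worker has a private *type* $\theta_i\in\Theta_i$, such as a location or a route together with prices. The charge for job $a$ is $c(\theta_i,a)\in[0,c_{\max}]$, with $c(\theta_i,\bot)=0$. We write $c(\theta,S)=\sum_i c(\theta_i,S_i)$. Throughout, every $\Theta_i$ contains an *idle type*, which charges $c_{\max}$ for every job. A worker far from all tasks is an example.

The utility $f$ is defined on sets of jobs, with $f(\emptyset)=0$. Unless stated otherwise, it is public, monotone and submodular, as is the number of covered tasks. We write $f(a\mid S)=f(S\cup\{a\})-f(S)$ and $f(\bot\mid S)=0$. Unlike in [1], an assigned job is always performed, so locations affect only the charges.

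TABLE 1: Key notation

| Notation | Description |
|---|---|
| $B$, $\kappa$, $\beta$ | Budget, $\kappa=B/c_{\max}$, $\beta=B/3$ |
| $L$ | Maximum number of phases, $\lceil\log_2 n\rceil+3$ |
| $\rho^*$ | Optimal ratio with a trusted party |
| $S_0$, $\sigma$, $h$ | Reserve team, its utility, utility added to it |
| $S$, $P$ | Real and phantom teams of a phase |
| $u$, $v$ | Targets for $S$ and $P$ |

### 3.2 Privacy Model

**Definition 1 (Privacy).** *A privacy requirement gives numbers $\epsilon_i(\theta_i,\theta_i')\ge0$ and $\delta_i(\theta_i,\theta_i')\in[0,1]$ for all pairs of types. An output $Z$ is private if*

$$\Pr_\theta[Z\in E]\le e^{\epsilon_i(\theta_i,\theta_i')}\Pr_{\theta'}[Z\in E]+\delta_i(\theta_i,\theta_i') \tag{1}$$

*for all events $E$, all workers $i$, and all profiles $\theta,\theta'$ that differ only in worker $i$.*

This includes pure $\epsilon$-privacy ($\epsilon_i\equiv\epsilon$, $\delta_i\equiv0$), $(\epsilon,\delta)$-privacy and geo-indistinguishability [21]. Let $\mathcal X_i$ be the set of private channels $x(a\mid\theta_i)$ from $\Theta_i$ to $A_i\cup\{\bot\}$. For finite $\Theta_i$ it is the polytope given by

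$$\sum_a\big(x(a\mid\theta_i)-e^{\epsilon_i(\theta_i,\theta_i')}x(a\mid\theta_i')\big)_+\le\delta_i(\theta_i,\theta_i').$$

**Definition 2 (Local protocol).** *In a local protocol, each message comes from a countable set and depends only on the sender's input, the sender's coins and earlier messages. The whole transcript, including the selected team, must be private.*

### 3.3 Problem Formulation

A *market* consists of all the public data above, including the budget and the privacy requirement. Let

$$\mathrm{OPT}(\theta)=\max\{f(T):T\text{ is a team},\ c(\theta,T)\le B\}.$$

**Definition 3 (Curator).** *A curator is a randomized map $M$ from profiles to teams whose output is private and which satisfies $\mathbb E\,c(\theta,M(\theta))\le B$ for every $\theta$. Its ratio is the largest $\rho\in[0,1]$ such that $\mathbb E f(M(\theta))\ge\rho\,\mathrm{OPT}(\theta)$ for every $\theta$. The supremum over all curators is $\rho^*$.*

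A curator models the trusted third party. It sees all types and has unlimited computing power. The ratio of a local protocol is defined in the same way, under the same budget constraint.

**Problem [Selection without a third party]:** Given a market, find a local protocol whose ratio is $\Omega(\rho^*)$.

In Sections 4 and 5.1 we fix a failure probability $\zeta\in(0,1)$ and assume

$$\kappa\ge300\ln(L/\zeta). \tag{2}$$

In particular, $\kappa\ge300$.

## 4 Privacy-preserving Strategy Design

### 4.1 The Reserve Team

The platform first builds a team without asking anyone. Let $K=\lceil\kappa/3\rceil$. For $K$ steps, or until no worker is left, it adds the job of largest marginal utility among the workers not yet used. Call the result $S_0$, and put

$$\sigma=f(S_0),\qquad h(S)=f(S\cup S_0)-\sigma.$$

The function $h$ is monotone and submodular, and $h\le f$. We assume $\sigma>0$, since otherwise $f\equiv0$. Workers outside $S_0$ are called *remaining*, and $T^-$ denotes their jobs in a team $T$.

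**Lemma 1.** *Every team satisfies $f(T)\le n\sigma$ and $f(T)\le2\sigma+h(T^-)$. Every job $a$ of a remaining worker satisfies*

$$h(a)/\sigma\le1/K\le c_{\max}/\beta\le0.01. \tag{3}$$

*Proof.* The greedy gains $d_1\ge d_2\ge\cdots$ sum to $\sigma$. Every single job has utility at most $d_1$, which gives the first bound. Every job of the $t$-th reserved worker has $h(a)\le d_t$, so $f(T)\le\sigma+\sum_t d_t+h(T^-)$. A job of a remaining worker has $h(a)\le d_K\le\sigma/K$. Finally, $1/K\le3/\kappa=c_{\max}/\beta$. □

### 4.2 The Strategy for Workers

When the platform approaches a remaining worker $i$, it holds targets $u,v\ge\sigma$, a real team $S$, and the distribution of a random team $P$. It values each job in two ways:

$$m(a)=h(a\mid S),\qquad p(a)=\mathbb E_P\,h(a\mid P).$$

**Definition 4 (Quote).** *For $\Lambda\ge1$, a $\Lambda$-quote has two parts. The offer takes one private message from the worker and turns it into a job $a\in A_i\cup\{\bot\}$, with an outlay $s\in[0,2c_{\max}]$. The phantom is a distribution $q$ of pairs $(\tilde\theta,b)\in\Theta_i\times(A_i\cup\{\bot\})$. With $\pi=\mathbb E_q\,p(b)/v$, we require:*

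- **(Q1)** *For every true type, $\mathbb E[s]/\beta\le\mathbb E[m(a)]/u+\pi$.*
- **(Q2)** *For every true type $\theta_i$ and every job $b$,*
$$p(b)/v\le\Lambda\big(c(\theta_i,b)/\beta+\mathbb E[m(a)]/u+\pi\big).$$
- **(Q3)** *For every $x'\in\mathcal X_i$, if $\tilde\theta\sim q$ and $a'\sim x'(\cdot\mid\tilde\theta)$, then*
$$\mathbb E[m(a')]/u\le\Lambda\big(\mathbb E[c(\tilde\theta,a')]/\beta+\pi\big).$$
- **(Q4)** $\mathbb E_q[c(\tilde\theta,b)]/\beta\le\pi$.

Conditions (Q1) and (Q2) account for the money spent and the opportunities missed. Conditions (Q3) and (Q4) say that the phantom is affordable but hard for any private rule to exploit.

**Lemma 2.** *If $\Theta_i$ is finite, one linear program yields a $1$-quote whose outlay is the true charge $c(\theta_i,a)$.*

*Proof.* Put

$$G(x,\theta_i)=\sum_a x(a\mid\theta_i)\left(\frac{m(a)}u-\frac{c(\theta_i,a)}\beta\right),$$

$$r=\min_{x\in\mathcal X_i}\ \max_{\theta_i,b}\left(\frac{p(b)}v-\frac{c(\theta_i,b)}\beta-G(x,\theta_i)\right). \tag{4}$$

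Let $x$ be a minimizer and let $q$ be an optimal mixed strategy of the maximizer. The worker announces $a\sim x(\cdot\mid\theta_i)$.

By (3), $G\le0$ at the idle type. Taking that type and $b=\bot$ shows $r\ge0$. The minimax theorem gives, for every $x'\in\mathcal X_i$,

$$\pi-\mathbb E_q\,c(\tilde\theta,b)/\beta-\mathbb E_q\,G(x',\tilde\theta)\ge r\ge0.$$

This proves (Q3). The channel that always returns $\bot$ gives (Q4) and $r\le\pi$. Hence, for the chosen $x$, the expression in (4) is at most $\pi$ for all $\theta_i$ and $b$. The case $b=\bot$ is (Q1). The general case gives (Q2), because $G(x,\theta_i)\le\mathbb E[m(a)]/u$. □

Paying a worker the exact charge would reveal it. We therefore give a second quote in which the outlay is a public payment. Suppose each worker has one job, the type is a charge $c_i\in[c_{\min},c_{\max}]$, and the requirement is pure $\epsilon$-privacy. For this job write

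$$\mu=m/u,\qquad\nu=p/v,\qquad W=c_{\max}/\beta,\qquad\varphi=1/(1+e^\epsilon).$$

By (3), $\mu\le W$. The phantom has charge $c_{\min}$ and takes the job with probability $y$. Otherwise it has charge $c_{\max}$ and takes no job. Thus $\pi=y\nu$. There are three cases.

1) If $\nu\le c_{\min}/\beta$, set $y=0$ and do not select the worker.
2) Otherwise, if $\mu\le\max\{\nu,2\varphi W\}$, set $y=1/2$ and do not select the worker.
3) Otherwise, set $y=\varphi W/\mu$ and $z=\nu/(2\mu)$, both below $1/2$. The worker sends the bit $\mathbf 1[c_i\le\mu\beta]$, flipped with probability $\varphi$. The platform then takes one of three actions. With probability $z$, it selects the worker at price $\mu\beta$ if the bit is $1$. With probability $z\varphi$, it selects the worker at price $2c_{\max}$ whatever the bit. Otherwise it does not select the worker.

**Lemma 3.** *This rule is a $3$-quote.*

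*Proof.* Condition (Q4) holds because $y>0$ only if $c_{\min}/\beta<\nu$. Condition (Q1) is immediate in cases 1 and 2. In case 3,

$$\mathbb E[s]/\beta\le\mu\Pr[\text{selected}]+2Wz\varphi=\mathbb E[m(a)]/u+\pi.$$

For (Q2), case 1 has $\nu\le c_i/\beta$ and case 2 has $\nu=2\pi$. In case 3, a worker with $c_i\le\mu\beta$ is selected with probability $z$, so $\mathbb E[m(a)]/u=\nu/2$. Any other worker has $c_i/\beta>\mu>\nu$.

For (Q3), let $x_0$ and $x_1$ be the probabilities that $x'$ selects the worker at $c_{\min}$ and at $c_{\max}$. Then $x_0\le e^\epsilon x_1$. Put $\eta=(1-y)Wx_1$, which is at most $\mathbb E[c(\tilde\theta,a')]/\beta$. The left side of (Q3) is $y\mu x_0+(1-y)\mu x_1$, and its second term is at most $\eta$. If $y=0$ or $\mu\le\nu$, its first term is at most $\pi$. Otherwise $y\mu\le\varphi W$, and the first term is at most $Wx_1\le2\eta$. □

### 4.3 Worker Selection in the Platform

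Algorithm 1 gives the Phantom Worker Selection (PWS) strategy. The platform never samples $P$; it only stores the distributions $q$. Selections are tentative, and only the returned team works and is paid. In the posted-price version, members of $S_0$ receive $c_{\max}$ if $S_0$ is returned.

**Algorithm 1** Phantom Worker Selection (PWS)

```
Input:  A market
Output: A team S*
 1: Build S0;  S* ← S0;  u ← σ
 2: for j = 0, ..., L−1 do
 3:     v ← 2^j σ;  S ← ∅;  P ← ∅
 4:     while h(S) < u and E h(P) < v do
 5:         if all remaining workers have been asked then return S*
 6:         Compute a quote for the next remaining worker
 7:         Run the offer and add the resulting job to S
 8:         Extend P by an independent job b distributed as in q
 9:     if h(S) ≥ u then S* ← S;  u ← 2u
10: return S*
```

Each iteration of the outer loop is a *phase*, with targets $u_j$ and $v_j$. A phase that reaches line 9 is *successful* if $h(S)\ge u$, and *refuted* otherwise.

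PWS meets the privacy requirement. The history before worker $i$ speaks does not depend on $\theta_i$. Given that history, the worker's only message satisfies (1). With the other types fixed, everything afterward is post-processing.

We count real arithmetic operations. With Lemma 2, PWS solves at most one linear program per worker, of size polynomial in $|\Theta_i|$ and $|A_i|$. With Lemma 3 it solves none. It also evaluates $f$ and its expectation under independent sampling polynomially many times. For task coverage that expectation is explicit, since the probability that a task is missed is a product over workers.

## 5 Performance Analysis

### 5.1 Comparison with the Best Curator

Suppose PWS uses $\Lambda$-quotes. Within a phase, sums range over the workers asked in that phase. Write $H=\mathbb E_P\,h(P)$, where the expectation is over phantoms only and the run is held fixed. By telescoping, (3) and the stopping rule, every phase ends with

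$$\sum_i\frac{m_i(a_i)}u=\frac{h(S)}u\le1.01,\qquad\sum_i\pi_i=\frac Hv\le1.01. \tag{5}$$

The key lemma turns a refuted phase into a bound on all curators.

**Lemma 4.** *If a phase with targets $u,v$ is refuted, there is a random profile $\tilde\theta$ such that*

$$\mathbb E\,\mathrm{OPT}(\tilde\theta)\ge0.94v,\qquad\Pr[\mathrm{OPT}(\tilde\theta)\ge v/2]\ge0.94,$$

*and every curator satisfies $\mathbb E f(M(\tilde\theta))\le7.01\Lambda u$.*

*Proof.* Fix the run. Draw $(\tilde\theta_i,b_i)\sim q_i$ independently for the workers of the phase, and make all other workers idle. The jobs $b_i$ form $P$.

*The optimum is large.* By (Q4) and (5), $c(\tilde\theta,P)$ has mean at most $1.01B/3$. It is a sum of independent terms in $[0,c_{\max}]$, so its variance is at most $1.01Bc_{\max}/3$. Chebyshev's inequality and $\kappa\ge300$ give

$$\Pr[c(\tilde\theta,P)>B]\le0.003.$$

The Efron–Stein inequality [22, Thm. 3.1] states that a function $Z$ of independent variables has $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$-th variable. Take $Z=h(P)$ and $Z_i=h(P\setminus\{b_i\})$. Each difference lies in $[0,0.01\sigma]$, and by submodularity their sum is at most $h(P)$. Since $H\ge v\ge\sigma$, we get $\operatorname{Var}h(P)\le0.01H^2$.

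Whenever $P$ is affordable, $\mathrm{OPT}(\tilde\theta)\ge h(P)$. Cauchy–Schwarz therefore gives

$$\mathbb E\,\mathrm{OPT}(\tilde\theta)\ge H-\sqrt{1.01\cdot0.003}\,H\ge0.94v.$$

Chebyshev's inequality gives $\Pr[\mathrm{OPT}(\tilde\theta)<v/2]\le0.04+0.003$.

*The curator's utility is small.* Write $M_i$ for the job that $M(\tilde\theta)$ gives to worker $i$. By Lemma 1 and submodularity,

$$f(M(\tilde\theta))\le2\sigma+h(S)+\sum_{i\text{ remaining}}h(M_i\mid S).$$

For a worker of the phase, $h(M_i\mid S)\le m_i(M_i)$. The types are independent, so averaging (1) over the other types shows that the channel from $\tilde\theta_i$ to $M_i$ belongs to $\mathcal X_i$. Hence (Q3) applies to it. Every other remaining worker is idle, and (3) gives $h(M_i\mid S)/u\le c(\tilde\theta_i,M_i)/\beta$.

Now use $\sigma\le u$, $h(S)<u$ and the curator's budget:

$$\mathbb E f(M(\tilde\theta))\le3u+\Lambda u\Big(B/\beta+\sum_i\pi_i\Big)\le7.01\Lambda u.\qquad\square$$

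Next, fix the true profile $\theta$. For each phase define

$$O=\sum_i s_i,\qquad\Gamma=\sum_i\mathbb E[m_i(a_i)\mid\text{history before }i]/u.$$

Call a run *good* if every phase has $O\le B$ and $\Gamma\le1.4$.

**Lemma 5.** *The run is good with probability at least $1-\zeta$. The expected outlay of the returned team is at most $B$.*

*Proof.* Put $d=6/\kappa$. Both $s_i/\beta$ and $m_i(a_i)/u$ lie in $[0,d]$. For $X\in[0,d]$ and real $t$, convexity gives

$$\mathbb E e^{tX/d}\le\exp\big((e^t-1)\mathbb EX/d\big).$$

Apply this conditionally at each step of a phase, with $t=\ln(6/5)$ for the first variable and $t=\ln(4/5)$ for the second. This gives two supermartingales. Stopping them at the end of the phase and using (Q1) and (5), we obtain

$$\mathbb E\exp\Big(\tfrac\kappa6\big(0.546\,O/B-0.2\Gamma-0.202\big)\Big)\le1,$$

$$\mathbb E\exp\Big(\tfrac\kappa6\big(0.2\Gamma-0.226\big)\Big)\le1.$$

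The second inequality gives $\Pr[\Gamma>1.4]\le e^{-\kappa/125}$. By Cauchy–Schwarz, the two together give $\mathbb E\exp\big(\frac\kappa{12}(0.546\,O/B-0.428)\big)\le1$. Since $0.428\le0.8\cdot0.546$ and $0.546/12\ge1/25$, Jensen's inequality yields

$$\mathbb E\exp\Big(\tfrac\kappa{25}(O/B-0.8)\Big)\le1. \tag{6}$$

Thus $\Pr[O>B]\le e^{-\kappa/125}$. The run fails to be good with probability at most $2Le^{-\kappa/125}$, which is at most $\zeta$ by (2).

The reserve has outlay at most $Kc_{\max}\le0.8B$, so it also satisfies (6). The returned team is one of at most $L+1$ candidates. Summing (6) over them and applying Jensen's inequality bounds its expected outlay by $B\big(0.8+25\ln(L+1)/\kappa\big)\le B$. □

**Lemma 6.** *Let $J$ be the last phase started. In a good run, $\mathrm{OPT}(\theta)\le10\Lambda v_J$.*

*Proof.* If $J=L-1$, then $v_J\ge n\sigma$ and Lemma 1 suffices. Otherwise all remaining workers were asked. Let $T$ be optimal, and let $T^j$ consist of its jobs for the workers of phase $j$. By submodularity, (Q2) and (5),

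$$h(T^j)\le\mathbb E_P\,h(P\cup T^j)\le H+\sum_i p_i(T_i)\le\Lambda v_j\big(3.42+3c(\theta,T^j)/B\big).$$

We have $\sum_{j\le J}v_j=2v_J-\sigma$ and $\sum_j c(\theta,T^j)\le B$. Lemma 1 now gives

$$f(T)\le2\sigma+3.42\Lambda(2v_J-\sigma)+3\Lambda v_J\le10\Lambda v_J.\qquad\square$$

**Theorem 1.** *Consider any market with finite type sets containing idle types, a public monotone submodular utility, and a budget satisfying (2). PWS with the quotes of Lemma 2 is a local protocol for the market's privacy requirement. On every profile $\theta$, its expected total charge is at most $B$. With probability at least $1-\zeta$,*

$$c(\theta,S^*)\le B\qquad\text{and}\qquad f(S^*)\ge\frac{\rho^*}{320}\,\mathrm{OPT}(\theta).$$

*Further, let $g$ be nondecreasing with $0\le g(t)\le t$, and suppose some curator has $\mathbb E f(M(\theta))\ge g(\mathrm{OPT}(\theta))$ for all $\theta$. If PWS instead uses $u_j=\max\{\sigma,g(v_j/2)/8\}$, the same statement holds with the utility bound $f(S^*)\ge g(\mathrm{OPT}(\theta)/40)/8$.*

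*Proof.* Privacy was shown in Section 4.3, and the budget claims follow from Lemma 5. We prove the first utility bound for general $\Lambda$. At the start of every phase,

$$f(S^*)\ge u_j/2,\qquad u_j\ge\rho^*v_j/(16\Lambda).$$

Both inequalities hold initially. A successful phase stores a team of utility at least $u_j$ and doubles both targets. After a refuted phase, Lemma 4 gives $0.94\rho^*v_j\le7.01\Lambda u_j$. Hence $u_j\ge\rho^*v_j/(8\Lambda)$, and the second inequality survives the doubling of $v$. In a good run, Lemma 6 then yields

$$f(S^*)\ge u_J/2\ge\rho^*\,\mathrm{OPT}(\theta)/(320\Lambda^2). \tag{7}$$

For the second version, Lemmas 4–6 still apply, since they need only $u_j\ge\sigma$. A refuted phase has $0.94\,g(v_j/2)\le7.01u_j$, which forces $u_j=\sigma$. The targets are nondecreasing, so $f(S^*)\ge u_j$ from the end of any completed phase $j$ onward. If $J\ge1$, a good run has

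$$f(S^*)\ge u_{J-1}\ge g(v_J/4)/8\ge g(\mathrm{OPT}(\theta)/40)/8.$$

If $J=0$, a good run has $f(S^*)\ge\sigma\ge\mathrm{OPT}(\theta)/10$, which is stronger. □

The first version needs no knowledge of $\rho^*$ or $\mathrm{OPT}(\theta)$. The second also transfers guarantees with an additive error, such as $g(t)=(\rho t-\Delta)_+$.

**Theorem 2.** *Suppose each worker has one job and a charge in $[c_{\min},c_{\max}]$, the requirement is pure $\epsilon$-privacy, the utility is public, monotone and submodular, and (2) holds. PWS with the quotes of Lemma 3 takes at most one bit from each worker and pays at most $B$ in expectation. With probability at least $1-\zeta$, it pays at most $B$ and obtains utility at least $\rho^*\,\mathrm{OPT}/2880$. Whatever charges the others give to their randomizers, giving the true charge maximizes a worker's expected profit and makes it nonnegative.*

*Proof.* Lemma 5 and (7), with $\Lambda=3$, give the payment and utility bounds. A worker's declaration matters only in case 3. All other workers, including those in $S_0$, have nonnegative profit.

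Fix the history before a worker $i$ in case 3. Let $\omega$ be the probability that the current phase's team is returned, given that $i$ is added to it. Later steps depend on $i$ only through membership in $S$. So $\omega$ is the same at both prices and does not depend on the bit. The expected profit is

$$\omega z\big[\psi(\mu\beta-c_i)+\varphi(2c_{\max}-c_i)\big],$$

where $\psi\in\{\varphi,1-\varphi\}$ is the probability of sending $1$. The true charge gives the larger $\psi$ exactly when $\mu\beta\ge c_i$, so it is optimal. The choice $\psi=\varphi$ already gives a nonnegative profit. □

### 5.2 Adding the Requester's Privacy

Now let the requester hold a private type $t$, such as the task locations, which determines the utility $f_t$. Its privacy requirement is any condition of the form (1). A curator sees $t$, and its guarantees must hold for every $t$. For plain worker selection, the requester can take the curator's place.

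**Theorem 3.** *Suppose each worker has one job and a charge in $[c_{\min},c_{\max}]$, where $0<c_{\min}<c_{\max}\le B$, and every $f_t$ is monotone and submodular. Put $\ell=\lceil\log_2(c_{\max}/c_{\min})\rceil$. Any curator $M$ with ratio $\rho$ and pure $\epsilon$-privacy for workers yields a local protocol with ratio at least $\rho/12$. The protocol has pure $(\epsilon+\ln\ell)$-privacy for workers and the same privacy as $M$ for the requester.*

*Proof.* Each worker rounds the charge up to one of the levels $c_{\max}2^{-j}$, $0\le j<\ell$. This at most doubles it. The worker reports a level $Y_i$, giving weight $\ell e^\epsilon$ to the correct level and weight $1$ to each other level. The requester announces $M(t,Y)$ with probability $1/2$, and the empty team otherwise. The privacy claims are immediate.

Fix the reports of all workers except $i$. The incorrect levels together are at most $e^{-\epsilon}$ times as likely as the correct one. At any of them, $M$ selects $i$ with at most $e^\epsilon$ times its probability at the correct one. Hence

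$$c_i\Pr[M\text{ selects }i]\le2c_i\Pr[M\text{ selects }i,\ Y_i\text{ correct}]\le2\,\mathbb E\big[Y_i\mathbf 1[M\text{ selects }i]\big].$$

The sum over $i$ is at most $2B$, and the final coin halves it.

Let $T$ be optimal, and let $T'$ consist of its members with correct reports. Each member lies in $T'$ independently with probability at least $1/2$, so $\mathbb E f_t(T')\ge f_t(T)/2$. The reported charge of $T'$ is at most $2B$. Start from singletons and merge parts while some two together cost at most $B$. At most three parts remain, since four would cost more than $2B$. Thus the optimum for the reported charges is at least $f_t(T')/3$. The expected utility is at least $\frac12\cdot\rho\cdot\frac16f_t(T)$. □

## 6 Limits of the Comparison

In any local protocol, the probability of a transcript is a product with one factor for each party. Each factor depends only on the transcript and that party's input. Both separations use this fact, and both hold for any number of rounds.

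### 6.1 A Private Requester and Several Jobs

**Theorem 4.** *Let $N\ge4$ and $\kappa\ge1$ be integers, and put $\epsilon=\ln(2N^2)$. There is a market with a private additive utility and pure $\epsilon$-privacy, for each worker and for the requester's tasks in each region, in which $\rho^*\ge1/2$. Every local protocol in this market has ratio at most $(5+48\epsilon)/N$.*

*Proof.* There are $n=\kappa N$ regions, each with one worker and jobs $0,1,\dots,N$. Worker $i$ holds $C_i\subseteq[N]$. Jobs in $C_i$ are free, and the others cost $c_{\max}$. The requester holds sets $D_i\subseteq[N]$ and gains $1$ for each assigned job in $D_i\cup\{0\}$. Privacy applies to a change of one $C_i$ or one $D_i$.

*The curator.* It treats regions independently. With probability $1/2$ it assigns a job in $C_i\cap D_i$, if there is one. With probability $1/(2N)$ each, it assigns job $0$ or a uniform job in $[N]$. Otherwise it assigns nothing. Every outcome has probability at least $1/(2N^2)$, which gives privacy. The expected charge is at most $nc_{\max}/N=B$. If $z$ regions have $C_i\cap D_i\ne\emptyset$, the expected utility is at least $(z+\kappa)/2\ge\mathrm{OPT}/2$.

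*Local protocols.* Define a distribution $\mathcal D$ on pairs $(C,D)$ as follows. Independently for each $l\in[N]$, choose an owner $R_l$ uniformly from the worker and the requester. Put $l$ in the owner's set with probability $1/2$. For the hard input, draw each region from $\mathcal D$ and add a uniform job to both sets. Then $\mathrm{OPT}=n$. Paid jobs contribute at most $\kappa=n/N$ in expectation. It remains to show that each planted job is assigned with probability at most $(4+48\epsilon)/N$.

Fix a region and the inputs of all other regions. Let $\tau$ be the transcript. Its laws on any two inputs are within a factor $e^{2\epsilon}$. So under $\mathcal D$ we have $I(C,D;\tau\mid R)\le3\epsilon$ bits. Let $I_l$ be the information that $\tau$ carries about the two membership bits of $l$, given $R$. These pairs of bits are independent given $R$, so $\sum_l I_l\le3\epsilon$.

Fix $l$ and the owners of the other jobs. Let $Q_{ab}$ be the law of $\tau$ when the membership bits of $l$ are $(a,b)$. Write $d^2(Q,Q')=1-\sum_\tau\sqrt{Q(\tau)Q'(\tau)}$ for the squared Hellinger distance. The two parties' other bits are now independent, so the product form gives $Q_{00}Q_{11}=Q_{01}Q_{10}$. Hence

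$$d^2(Q_{00},Q_{11})=d^2(Q_{01},Q_{10})\le2d^2(Q_{00},Q_{01})+2d^2(Q_{00},Q_{10}).$$

If a uniform bit chooses between two laws, a sample carries at least their squared Hellinger distance in bits of information about it [14, Lemma 6.2]. Averaging over owners therefore gives $\mathbb E\,d^2(Q_{00},Q_{11})\le4I_l$.

Let $E_l$ be the event that job $l$ is assigned. The triangle inequality for $\sqrt Q$ gives

$$Q_{11}(E_l)\le2Q_{00}(E_l)+4d^2(Q_{00},Q_{11}).$$

Under $\mathcal D$, the bits of $l$ are $(0,0)$ with probability $1/2$, so $\mathbb E\,Q_{00}(E_l)\le2\Pr_{\mathcal D}[E_l]$. The events $E_l$ are disjoint. Thus $\sum_l\mathbb E\,Q_{11}(E_l)\le4+48\epsilon$, as required. □

### 6.2 A Utility That Is Not Submodular

**Theorem 5.** *For every $\epsilon\ge1$ and every sufficiently large integer $\kappa$, there are $\delta>0$ and a market with $(\epsilon,\delta)$-privacy, one job per worker and a public monotone subadditive utility, in which $\rho^*\ge1/4$. Every local protocol in this market has ratio at most $3e^{-\epsilon}$.*

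*Proof.* Put $k=\lfloor\kappa e^{\epsilon-1}\rfloor$ and $\delta=1/(2k^2)$. Take $N\ge k\kappa(2e^\epsilon)^k$ disjoint groups $T_j$ of $k$ workers each. Charges are $0$ or $c_{\max}$, and $f(S)=\max_j|S\cap T_j|$. If $z$ is the largest number of free workers in a group, then $\mathrm{OPT}\le z+\kappa$.

*The curator.* Unit-scale Laplace noise truncated to radius $\ln\big(1+(e-1)/(2\delta)\big)$ makes a count $(1,\delta)$-private [23]. This radius is at most $\kappa/2$ for large $\kappa$. Add such noise to each group's number of free workers, and choose the largest result. Each worker affects only one count. Within the chosen group, select the workers who appear free under randomized response with budget $\epsilon-1$.

By composition, this rule is $(\epsilon,\delta)$-private. Its expected charge is at most $B$, and its expected utility is at least $(z-\kappa)/2$. Mixing it equally with a fixed team of $\kappa$ workers from one group gives expected utility at least $(z+\kappa)/4$.

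*Local protocols.* Let $\Pr_0$ refer to the profile with all workers idle, and $\Pr_j$ to the profile in which exactly $T_j$ is free. Let $w_i(\tau,c_i)$ be worker $i$'s factor in the transcript probability. For $i\in T_j$, consider the event

$$E_i=\{\tau:w_i(\tau,0)>2e^\epsilon w_i(\tau,c_{\max})\}.$$

Privacy gives $\Pr_j[E_i]\le\Pr_j[E_i]/2+\delta$. Discarding these $k$ events shows that, for every event $E$,

$$\Pr\nolimits_j[E]\le(2e^\epsilon)^k\Pr\nolimits_0[E]+2k\delta.$$

Under $\Pr_0$ the expected team size is at most $\kappa$. So the team meets some group $T_j$ with probability at most $\kappa/N$. Under $\Pr_j$, it meets that group with probability at most $2/k$. The expected utility is then at most $\kappa+2$, while $\mathrm{OPT}=k$. For large $\kappa$, $(\kappa+2)/k\le3e^{-\epsilon}$. □

In this example $\delta$ is much larger than $1/n$.

## 7 Conclusion

For a public monotone submodular utility, finite type sets with idle types, and a budget satisfying (2), a trusted third party improves the worst-case approximation ratio by at most a constant factor. One local protocol achieves this in every such market, at the same privacy parameters. The statement fails for general bilateral assignment and for subadditive utilities.

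We have not optimized the constants. We also do not know whether the $\log\log n$ factor in (2), or the increase of $\epsilon$ in Theorem 3, is necessary.
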